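\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}

\title{On the Adoption-Diffused Equilibrium of Two Competing Innovations: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Alutto, Dabbene, Fontan, Johansson and Ravazzi that their adoption-opinion model for two competing technologies has exactly one adoption-diffused equilibrium. We work under their standing assumption, which includes a strongly connected physical network, and with positive dissatisfaction rates and positive adoption-free opinions. The original proof uses both positivity conditions tacitly, and we show that the statement can fail if either is dropped. An equilibrium is described by one flow per community. Existence follows by maximizing the total flow, and uniqueness by comparing two flows in a single community. The proof uses no fixed-point theorem and no derivatives.
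\end{abstract}

\section{Introduction}
The spread of an innovation is often modeled as a contagion in which users recruit further users \citep{Bass1969}. Willingness to adopt also depends on opinions, which respond to personal predispositions and to social influence \citep{Friedkin1990}. Coupled models combine the two mechanisms and let adoption act back on opinions \citep{Alutto2025}.

For two competing technologies, such a model was introduced by \citet{Alutto2026a}. Its users may become dissatisfied and then move to the rival product. The main result of that paper, its Theorem~5, states that there is a unique adoption-diffused equilibrium, at which the technologies coexist in every community in a ratio set by the dissatisfaction rates. The argument builds a box on which to apply Brouwer's theorem, and then treats uniqueness through a Jacobian computation, monotonicity and a scaling estimate. Two of these steps do not hold as written (Remark~\ref{rem:compare}). \citet{Alutto2026b} later extended the model to any number of technologies. For positive predispositions and dissatisfaction rates, they obtain existence from Brouwer's theorem applied to the opinions, and uniqueness when the feedback is weak. For uniqueness with two technologies and arbitrary feedback, they refer back to the original theorem.

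We give a self-contained elementary proof of that theorem. The hypotheses are the original standing assumption and two positivity conditions, on the dissatisfaction rates and on the adoption-free opinions, both of which appear as denominators in the original proof. We ask how much population each community needs in order to carry a given flow of users between the two technologies. A maximal feasible flow uses up the population of every community, which gives existence. If one flow exceeds another somewhere, it needs strictly more population where their ratio is largest, which gives uniqueness.

Both devices are classical. Solving equations by an extremal feasible point is the principle behind Perron's method and the theory of Z- and M-functions \citep{Rheinboldt1970,Tamir1974}. The largest-ratio comparison is standard for concave operators \citep{Krasnoselskii1964} and interference functions \citep{Yates1995}. \citet[Theorem~IV.1]{Azizan2015} combine the two for a network SIRS model, following \citet{Ahn2013}. The balance relations, the sublinearity of the opinions and the use of an extremal ratio are already in \citet{Alutto2026a}. Our contribution is to apply these ideas directly to the population constraint, where existence and uniqueness each take a few lines.

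Section~\ref{sec:model} recalls the model. Section~\ref{sec:eq} proves the theorem and then examines the degenerate parameters, and Section~\ref{sec:conclusion} gives closing comments.

\subsection{Notation}
The symbols $\zero$ and $\one$ stand for the vectors of zeros and of ones, and $I$ for the identity matrix. Vectors and matrices are compared entry by entry; in particular, $f>\zero$ means that all entries of $f$ are positive. The graph of a nonnegative matrix $A$ has a link from $i$ to $j$ when $A_{ij}>0$, and $A$ is irreducible when this graph is strongly connected. Throughout, $k\in\{1,2\}$ is a technology and $\ell=3-k$ is its rival.

\section{Model Description}\label{sec:model}
In the model of \citet{Alutto2026a}, each community $i\in\{1,\dots,n\}$ has a fraction $s_i$ of susceptible individuals, a fraction $a_i^{[k]}$ of adopters of technology $k$, and a fraction $d_i^{[k]}$ of individuals dissatisfied with it. Its opinion of technology $k$ is $x_i^{[k]}$. Two nonnegative $n\times n$ matrices $W$ and $\tilde W$ describe the physical and the social network. With the state on the right-hand side taken at time $t$, the dynamics reads
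\begin{subequations}\label{eq:model}
\begin{align}
s_i(t+1)&=s_i-\sum_{k}\beta_i^{[k]}x_i^{[k]}s_i\,(Wa^{[k]})_i,\label{eq:s}\\
a_i^{[k]}(t+1)&=a_i^{[k]}+\beta_i^{[k]}x_i^{[k]}s_i\,(Wa^{[k]})_i-\delta_i^{[k]}a_i^{[k]}+\gamma_i^{[k]}x_i^{[k]}d_i^{[\ell]},\label{eq:a}\\
d_i^{[k]}(t+1)&=d_i^{[k]}+\delta_i^{[k]}a_i^{[k]}-\gamma_i^{[\ell]}x_i^{[\ell]}d_i^{[k]},\label{eq:d}\\
x^{[k]}(t+1)&=(I-\Lambda^{[k]}-\Xi^{[k]})x^{[k]}(0)+\Lambda^{[k]}\tilde Wx^{[k]}+\Xi^{[k]}Wa^{[k]}.\label{eq:x}
\end{align}
\end{subequations}
The adoption, dissatisfaction and switching rates are $\beta_i^{[k]}\in[0,1]$, $\delta_i^{[k]}\in[0,1]$ and $\gamma_i^{[k]}\in(0,1)$. The weights $\lambda_i^{[k]},\xi_i^{[k]}\ge0$ obey $\lambda_i^{[k]}+\xi_i^{[k]}<1$. The matrices $\Lambda^{[k]}$, $\Xi^{[k]}$ and $\Delta^{[k]}$ are diagonal, with entries $\lambda_i^{[k]}$, $\xi_i^{[k]}$ and $\delta_i^{[k]}$. The predispositions $x^{[k]}(0)\in[0,1]^n$ enter \eqref{eq:x} as fixed parameters.

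An \emph{equilibrium} is a point $y=(s,a^{[1]},a^{[2]},d^{[1]},d^{[2]},x^{[1]},x^{[2]})\in[0,1]^{7n}$ that is left unchanged by \eqref{eq:model} and satisfies the population constraint
\begin{equation}\label{eq:norm}
s+\sum_k\big(a^{[k]}+d^{[k]}\big)=\one.
\end{equation}
We call it \emph{adoption-diffused} if at least one $a_i^{[k]}$ is positive. Uniqueness will thus be proved among all equilibria with adopters, and not only among those with $s=\zero$.

The standing assumption of \citet{Alutto2026a} is the following.

\begin{assumption}\label{ass:1}
The matrices $W$ and $\tilde W$ have unit row sums, and $W$ is irreducible. For all $i$ and $k$, we have $0<\beta_i^{[1]}+\beta_i^{[2]}<1$ and $\xi_i^{[k]}>0$, and some node $j$ with $\lambda_j^{[k]}<1$ and $x_j^{[k]}(0)>0$ can be reached from $i$ in the graph of $\tilde W$.
\end{assumption}

The nonnegative matrix $\Lambda^{[k]}\tilde W$ has row sums below $1$, so
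\[
R^{[k]}:=(I-\Lambda^{[k]}\tilde W)^{-1}=\sum_{h\ge0}(\Lambda^{[k]}\tilde W)^h\ge I .
\]
Hence \eqref{eq:x} is stationary if and only if
\begin{equation}\label{eq:opinion}
x^{[k]}=x_e^{[k]}+R^{[k]}\Xi^{[k]}Wa^{[k]},\qquad\text{where}\quad x_e^{[k]}:=R^{[k]}(I-\Lambda^{[k]}-\Xi^{[k]})x^{[k]}(0)\ge\zero
\end{equation}
is the vector of \emph{adoption-free opinions}. If $a^{[k]}\in[0,1]^n$, then \eqref{eq:opinion} gives $\zero\le x^{[k]}\le R^{[k]}(I-\Lambda^{[k]})\one=\one$, so these opinions are automatically admissible.

The original proof divides by $\delta_i^{[k]}$ and by $x_{e,i}^{[k]}$. We state explicitly what this requires.

\begin{assumption}\label{ass:2}
For all $i$ and $k$, we have $\delta_i^{[k]}>0$ and $x_{e,i}^{[k]}>0$.
\end{assumption}

By the series for $R^{[k]}$, the condition $x_{e,i}^{[k]}>0$ says that a node with positive predisposition can be reached from $i$ in the graph of $\Lambda^{[k]}\tilde W$. This is the influence of a stubborn community that the path condition in Assumption~\ref{ass:1} is meant to express. It follows from that condition when all $\lambda_i^{[k]}$ are positive, and it also holds whenever $x^{[k]}(0)>\zero$. Section~\ref{sec:degenerate} treats the parameters for which Assumption~\ref{ass:2} fails.

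\section{Equilibrium points}\label{sec:eq}
We first prove the theorem, and then show that the same argument applies to all parameters allowed by Assumption~\ref{ass:1} for which its conclusion is true.

\subsection{Adoption-diffused equilibrium}

\begin{thm}[{\citealp[Theorem~5]{Alutto2026a}}]\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Then \eqref{eq:model} has exactly one adoption-diffused equilibrium. At this equilibrium, $s=\zero$, the vectors $a^{[k]}$ and $d^{[k]}$ are positive for both $k$, the opinions are given by \eqref{eq:opinion}, and
\[
a_i^{[2]}=\frac{\delta_i^{[1]}}{\delta_i^{[2]}}\,a_i^{[1]}\qquad\text{for all }i.
\]
\end{thm}

\begin{proof}
We reduce the problem to one equation per community, and then show that these equations have exactly one positive solution.

\medskip\noindent\emph{Reduction.}
At an equilibrium, the two nonnegative terms subtracted in \eqref{eq:s} vanish. Equations \eqref{eq:a} and \eqref{eq:d} then say that the same flow leaves each of the other four compartments:
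\begin{equation}\label{eq:flow}
f_i:=\delta_i^{[1]}a_i^{[1]}=\gamma_i^{[2]}x_i^{[2]}d_i^{[1]}=\delta_i^{[2]}a_i^{[2]}=\gamma_i^{[1]}x_i^{[1]}d_i^{[2]}.
\end{equation}
Suppose that $f_j>0$ and $W_{ij}>0$. Then $x_i^{[k]}\ge\xi_i^{[k]}(Wa^{[k]})_i>0$ for both $k$, so \eqref{eq:s} and $\beta_i^{[1]}+\beta_i^{[2]}>0$ force $s_i=0$. By \eqref{eq:norm}, one of the four compartments in \eqref{eq:flow} is nonempty, so $f_i>0$. Since $W$ is irreducible, every adoption-diffused equilibrium therefore has $s=\zero$ and $f>\zero$. By \eqref{eq:opinion} and \eqref{eq:flow}, it is determined by $f$:
\begin{equation}\label{eq:state}
s=\zero,\qquad a_i^{[k]}=\frac{f_i}{\delta_i^{[k]}},\qquad x^{[k]}=x_e^{[k]}+M^{[k]}f,\qquad d_i^{[\ell]}=\frac{f_i}{\gamma_i^{[k]}x_i^{[k]}}.
\end{equation}
Here $M^{[k]}:=R^{[k]}\Xi^{[k]}W(\Delta^{[k]})^{-1}\ge\Xi^{[k]}W$, so the denominators are positive for every $f>\zero$. The constraint \eqref{eq:norm} becomes $m(f)=\one$, where
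\begin{equation}\label{eq:mass}
m_i(f):=\sum_k\bigg(\frac{f_i}{\delta_i^{[k]}}+\frac{f_i}{\gamma_i^{[k]}\big(x_e^{[k]}+M^{[k]}f\big)_i}\bigg)
\end{equation}
is the population that community $i$ needs to carry its flow. Conversely, if $f>\zero$ and $m(f)=\one$, then the point \eqref{eq:state} satisfies \eqref{eq:norm}, \eqref{eq:opinion} and \eqref{eq:flow}. It is thus an equilibrium, and it has all the stated properties.

\medskip\noindent\emph{Existence.}
Since $x_e^{[k]}>\zero$, every sufficiently small $g>\zero$ satisfies $m(g)\le\one$; fix one. The set $\{f\ge g: m(f)\le\one\}$ is nonempty, closed, and bounded because $f\le m(f)$. Let $f$ maximize $\sum_if_i$ on it. If $m_i(f)<1$ for some $i$, increase $f_i$ slightly. Then $m_i$ stays below $1$ by continuity, and no other $m_j$ increases, because $f_i$ enters $m_j$ only through its denominators. This contradicts maximality, so $m(f)=\one$.

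\medskip\noindent\emph{Uniqueness.}
Let $f,f'>\zero$ satisfy $m(f)=m(f')=\one$, and let $r=f_i/f_i'$ be the largest ratio of their entries. Suppose that $r>1$. From $f\le rf'$ we get
\[
x_e^{[k]}+M^{[k]}f\le r\big(x_e^{[k]}+M^{[k]}f'\big).
\]
So, in passing from $f'$ to $f$, the numerators in \eqref{eq:mass} are multiplied by $r$, the first denominator is unchanged, and the second is multiplied by at most $r$. Hence $m_i(f)>m_i(f')$, a contradiction. Thus $f\le f'$, and $f=f'$ by symmetry.
\end{proof}

\begin{rem}[No other equilibrium points]
Under the same assumptions, an equilibrium without adopters has $x^{[k]}=x_e^{[k]}>\zero$, so \eqref{eq:flow} gives $d^{[k]}=\zero$, and then $s=\one$. This point and the one in Theorem~\ref{thm:main} are the only equilibria, which excludes both partial adoption and monopoly.
\end{rem}

\begin{rem}[Relation to the earlier proofs]\label{rem:compare}
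In our notation, \citet{Alutto2026a} seek a fixed point of $T(a)=\one+a-m(\Delta^{[1]}a)$. They argue that $T$ maps a certain box into itself and preserves order. When $\delta^{[1]}=\delta^{[2]}$, however, their box is $[0,1]^n$, while $T(\zero)=\one$ and $T(\one)<\zero$, so both properties fail. Working with $m$ avoids these two steps, along with Brouwer's theorem, the Jacobian and the scaling estimate for $T$.

Under Assumption~\ref{ass:2}, our proof does not need $\xi_i^{[k]}>0$, since the opinions are already positive by \eqref{eq:opinion}. Nor does it use the upper bound on $\beta_i^{[1]}+\beta_i^{[2]}$. It therefore also proves the two-technology statement in \citet[Proposition~4]{Alutto2026b}, which assumes positive predispositions and dissatisfaction rates but allows $\xi_i^{[k]}=0$.
\end{rem}

\subsection{Degenerate parameters}\label{sec:degenerate}
The next result is not needed for Theorem~\ref{thm:main}. It shows that the proof loses no valid case of the original statement.

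\begin{prop}\label{prop:degenerate}
Under Assumption~\ref{ass:1} alone, the following hold.
\begin{itemize}
\item[(i)] The conclusion of Theorem~\ref{thm:main} is true if and only if all $\delta_i^{[k]}$ are positive and $m(g)\le\one$ for some $g>\zero$.
\item[(ii)] If all $\delta_i^{[k]}$ are positive, such a $g$ exists as soon as one community $q$ has $x_{e,q}^{[1]}>0$ and $x_{e,q}^{[2]}>0$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The proof of Theorem~\ref{thm:main} used $x_e^{[k]}>\zero$ only to find $g$, which gives sufficiency. Conversely, an equilibrium with all $a^{[k]},d^{[k]}>\zero$ has $x^{[k]}\ge\Xi^{[k]}Wa^{[k]}>\zero$. Then \eqref{eq:flow} gives $\delta_i^{[k]}>0$, and its flow can be taken as $g$.

(ii) Let $h_i$ be the distance from $i$ to $q$ in the graph of $W$, and set $g_i=\varepsilon^{1+h_i}$ with $\varepsilon>0$. Each $i\ne q$ has a link to some $j$ with $g_j=g_i/\varepsilon$, so $(M^{[k]}g)_i\ge\xi_i^{[k]}W_{ij}\,g_i/\varepsilon$. Hence $m_i(g)\to0$ as $\varepsilon\to0$. The same is true for $i=q$, because $x_{e,q}^{[k]}>0$ for both $k$.
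\end{proof}

By (i), the conclusion fails whenever a dissatisfaction rate is zero. The condition on the opinions cannot simply be deleted either.

\begin{exmp}
Let $n=2$, and let all entries of $W$ and $\tilde W$ equal $1/2$. For all $i$ and $k$, take $\lambda_i^{[k]}=0$, $\beta_i^{[k]}=1/4$ and $\xi_i^{[k]}=\gamma_i^{[k]}=\delta_i^{[k]}=1/2$. With $x^{[1]}(0)=(1,0)$ and $x^{[2]}(0)=(0,1)$, Assumption~\ref{ass:1} holds as written, and $M^{[k]}=W$. Each community $i$ has $x_{e,i}^{[k]}=0$ for one technology, so $m_i(g)\ge4g_i/(g_1+g_2)$ for every $g>\zero$. Thus $m_1(g)+m_2(g)\ge4$, and no adoption-diffused equilibrium exists.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, existence and uniqueness of the adoption-diffused equilibrium rest on two properties of the population constraint. Raising the flow in one community never raises the population needed in another, and scaling up all flows raises the population needed in each. The argument relies on the single cycle of compartments created by two technologies. It concerns equilibria only and makes no claim about the convergence of trajectories.

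\end{document}
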